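# The Price of Distributivity for Log-Norm Graph Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-norm distances of Fita Sanmartín, Damrich and Hamprecht connect the commute cost, shortest path and minimax distances. Four members of this family are defined by operations that are not distributive. We study how large a semiring must be if its algebraic path problem is to approximate them. We allow any semiring with continuous operations, edge labels that are continuous in the transition probability, and any map back to the reals. The answer depends on a bound Λ on edge costs and hitting costs.

For the exp-max and log-max distances, the best distortion in dimension $k$ is exactly $\Lambda^{1/(k+1)}$. For a fixed norm exponent $1<r<\infty$ and distortion $1+\varepsilon$, the least dimension is $\Theta_r(\varepsilon^{-1/2}\log\Lambda)$ for the log-norm distance and $(r/\pi^2+o(1))\log(1/\varepsilon)\log\Lambda$ for the exp-norm distance, as $\Lambda\to\infty$ and then $\varepsilon\to0$. The lower bounds hold on undirected graphs. In particular, no such semiring of finite dimension approximates any of the four distances within a constant factor. This last conclusion extends to discontinuous operations and labels given by finite formulas.

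## 1. Introduction

Many graph metrics aggregate the costs of infinitely many paths. They are computable because the aggregation is an algebraic path problem (APP) over a semiring. Distributivity allows a whole set of subpaths to be replaced by one semiring element, which typically consists of one or two numbers.

Fita Sanmartín et al. (2022) placed the most common of these metrics in a family with two parameters, $r$ and $\mu$. Five of its nine regimes arise from semirings. The other four give their new exp-norm, log-norm, exp-max and log-max distances. They define these by non-distributive operations and identify this as the obstacle to general APP algorithms.

The failure of one pair of operations does not rule out another. The commute cost itself is obtained from a semiring by carrying an auxiliary coordinate. One may therefore hope that a few more coordinates, and some tolerance for error, would bring the four new distances into the semiring framework.

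We show that no fixed number of coordinates suffices, and we find the number required on instances of bounded range (Table 1). Its dependence on the relative error separates the four distances into three classes, with rates $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

*Table 1. Least dimension of a continuous semiring scheme with distortion $1+\varepsilon$ on instances of range at most Λ (Section 2). The cells with bold names are the results of this paper. In the middle row, $\Lambda\to\infty$ first and then $\varepsilon\to0$.*

| $r\backslash\mu$ | $0^+$ | $(0,\infty)$ | $\infty$ |
|---|---|---|---|
| $1$ | Commute cost: $\le2$ | Potential: $\le1$ | Shortest path: $\le1$ |
| $(1,\infty)$ | **Exp-norm:** $\sim\frac r{\pi^2}\log\frac1\varepsilon\log\Lambda$ | **Log-norm:** $\Theta_r\big(\frac{\log\Lambda}{\sqrt\varepsilon}\big)$ | Min-norm: $\le1$ |
| $\infty$ | **Exp-max:** $\big\lceil\frac{\log\Lambda}{\log(1+\varepsilon)}\big\rceil-1$ | **Log-max:** $\big\lceil\frac{\log\Lambda}{\log(1+\varepsilon)}\big\rceil-1$ | Minimax: $\le1$ |

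Our contributions are: 1) dimension lower bounds for arbitrary continuous semiring schemes; 2) constructions from products of log-semirings that match them exactly for $r=\infty$, to leading order for the exp-norm distance at small error, and up to a factor depending on $r$ for the log-norm distance; 3) a proof that discontinuous schemes given by finite formulas also have unbounded distortion.

### 1.1. Related Work

Lengauer & Theune (1991) turn non-distributive path problems into semiring problems by enlarging the set of values. Mahr (1982) bounds the number of operations needed over a given semiring. In Appendix I of (Fita Sanmartín et al., 2022), the exp-max and log-max distances are computed by thresholding the edge costs, and binning the costs is suggested. Our upper bound for $r=\infty$ is that suggestion, which we prove optimal. We know of no earlier dimension lower bound for any of the four distances.

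The closest impossibility results come from reinforcement learning. Rowland et al. (2019) classify the finite families of expectations that admit exact dynamic programming; see also (Marthe et al., 2023). Cho et al. (2025) exclude quantiles. These results concern exact computation, whereas ours allow both nonlinear summaries and error.

Our upper bounds for finite $r$ use known approximations. One is the trapezoidal exponential sum for a power function (Beylkin & Monzón, 2010; McLean, 2016). The other uses tangents at geometrically spaced points (Magnanti & Stratila, 2012), and its rate $\varepsilon^{-1/2}$ is classical (Rote, 1992). Darrow (2026) proves sharp lower bounds, also with the constant $\pi^{-2}$, on the length of exponential sums approximating power laws. Such bounds restrict one form of approximant. They do not apply to an unknown semiring followed by an arbitrary map.

Forcing two inputs to share a continuous summary is a standard method for nonlinear widths (DeVore et al., 1989). Related arguments bound the latent dimension of functions on sets (Wagstaff et al., 2019). Our work lies in constructing graphs that turn such a coincidence, at whichever scale it occurs, into a relative error of the right size.

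## 2. Preliminaries

### 2.1. Semirings

A semiring $(S,\oplus,\otimes,\bar0,\bar1)$ consists of a commutative monoid $(S,\oplus,\bar0)$ and a monoid $(S,\otimes,\bar1)$ such that $\otimes$ distributes over $\oplus$ on both sides and $\bar0$ is absorbing. We do not assume that $\otimes$ is commutative.

A metrizable space has *dimension* at most $k$ if every finite open cover has a finite open refinement in which no point lies in more than $k+1$ sets. Every subset of $[-\infty,\infty]^k$ has dimension at most $k$ (Hurewicz & Wallman, 1941).

### 2.2. Graph Notation

An *instance* is a finite, strongly connected directed graph with two distinct nodes $s,t$. Each edge has a transition probability $p_e>0$ and a cost $c_e\ge1$. The instance is *undirected* if the costs are symmetric and the probabilities at each node are proportional to symmetric edge affinities.

Run the random walk from a node $i$ until it first hits $t$. Let $N_{it}$ be the $r$-norm of the sequence of traversed costs. For $r<\infty$ we write $\alpha=1/r$ and $X_{it}=N_{it}^r=\sum_e c_e^r$. We omit the subscript $st$.

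**Definition 2.1.** An instance has **range** at most Λ if all costs lie in $[1,\Lambda]$ and, when $r<\infty$, every node $i$ satisfies $\mathbb EX_{is}\le\Lambda^r$ and $\mathbb EX_{it}\le\Lambda^r$.

### 2.3. Log-Norm Distances

Put $\Phi_0(N)=\mathbb EN$, and $\Phi_\mu(N)=-\frac1\mu\log\mathbb Ee^{-\mu N}$ for $0<\mu<\infty$. The distances we study are
$$d(s,t)=\Phi_\mu(N_{st})+\Phi_\mu(N_{ts}),\qquad 1<r\le\infty,\quad0\le\mu<\infty,$$
with the names given in Table 1. The functional $\Phi_\mu$ is monotone, and Jensen's inequality gives
$$\Phi_\mu(N)\le\mathbb EN,\qquad\Phi_\mu(DN)\le D\,\Phi_\mu(N)\quad(D\ge1).\tag{1}$$

### 2.4. Semiring Schemes

**Definition 2.2.** A **scheme** consists of a semiring $S$, a labeling $w:(0,1]\times[1,\infty)\to S$ and an arbitrary map $g:S\to[0,\infty]$. Its output is
$$\hat d(s,t)=g(\mathrm{APP}^h(s,t))+g(\mathrm{APP}^h(t,s)),\qquad\mathrm{APP}^h(s,t)=\lim_{l\to\infty}\bigoplus_{|P|\le l}\ \bigotimes_{e\in P}w(p_e,c_e).$$
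Here $P$ runs over the paths from $s$ that visit $t$ only at their end. The scheme has **distortion** $D$ on a class of instances if on each of them the limits exist and $d\le\hat d\le Dd$. It is **continuous** if $S$ is metrizable, $\oplus$ and $\otimes$ are continuous, and $w(\cdot,c)$ is continuous for each $c$.

This is the form of dissimilarity in equation (13) of (Fita Sanmartín et al., 2022), with an explicit labeling. The semirings in their Table 1 give continuous schemes. So do matrix semirings over them, with continuous labels.

We write $k(\Lambda,D)$ for the least dimension of a continuous scheme with distortion $D$ on all instances of range at most Λ. The scheme may depend on $r,\mu,\Lambda$ and $D$.

*Remark 2.3.* Some regularity is indispensable. The semiring of finite measures on path costs computes the whole law of $N$, and a wild injection encodes its elements as single real numbers.

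## 3. Dimension Versus Distortion

All lower bounds in this section hold even if the scheme only has to work on undirected instances. All upper bounds hold on directed instances. They use the semiring $(\mathbb R_{\ge0},+,\cdot)^k$, which is isomorphic to a product of $k$ log-semirings. Complete proofs are in the appendices.

### 3.1. Brooms and Necklaces

A *bead* consists of costs $c_0,\dots,c_m\ge1$ and a positive probability vector $q=(q_0,\dots,q_m)$. We always specify $q_1,\dots,q_m$ and let $q_0$ take the remaining mass. From a bead we build two kinds of undirected instances.

- **Broom.** Join $s$ and $t$ by an edge of affinity $1/n$ and cost $c_*$, where $n,c_*\ge1$ are real. Join $s$ to a hub by an edge of affinity 1 and cost 1. Attach leaves $0,\dots,m$ to the hub, with affinities $q_i$ and costs $c_i$. Attach an identical hub with leaves to $t$.
- **Necklace.** Take a cycle of length $2n$, with $n\ge2$ an integer and $s,t$ antipodal. Replace each edge by $m+1$ parallel paths of two edges. Both edges of path $i$ have affinity $q_i$ and cost $c_i$.

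We call $(n,c_*)$, respectively $n$, the *context*. By symmetry, $d(s,t)=2\Phi_\mu(N)$ in both families. The *value* of the bead under a scheme is
$$a(q)=\bigoplus_{i=0}^m w(q_i/2,c_i)\otimes w(p,c_i),$$
where $p=1$ for brooms and $p=1/2$ for necklaces.

**Lemma 3.1.** *Fix the costs $c_i$ and one of the two families. Let $q(u)$ be parametrized by a product $I_1\times\dots\times I_m$ of nondegenerate compact intervals. Suppose that $u\mapsto a(q(u))$ is continuous and that $S$ has dimension less than $m$. Then there are an index $j$ and points $u,v$, with $u_j=\min I_j$ and $v_j=\max I_j$, for which the scheme gives the same output in every context.*

We call $(j,u,v)$ a *collision*. For a continuous scheme, the continuity hypothesis holds whenever $q(u)$ is continuous. The useful point is that the context can be chosen after $j$ is known.

### 3.2. Exp-Max and Log-Max Distances

**Theorem 3.2.** *Let $r=\infty$, $0\le\mu<\infty$ and $\Lambda>1$. The least distortion of a continuous scheme of dimension at most $k$ on instances of range at most Λ is $\Lambda^{1/(k+1)}$. Equivalently, for $D>1$,*
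$$k(\Lambda,D)=\left\lceil\frac{\log\Lambda}{\log D}\right\rceil-1.$$
*The lower bound holds on trees with $2k+8$ nodes.*

*Sketch proof.* The leaves of a broom receive geometrically increasing costs and rapidly decreasing probabilities. Given a collision, we tune $n$ so that one walk is very likely to visit leaf $j$, while the other is very likely to visit only cheaper leaves. See Appendix B. ∎

Thus geometric binning of the costs is optimal for every $k$ and Λ.

### 3.3. Log-Norm Distance

**Theorem 3.3.** *Let $1<r<\infty$, $0<\mu<\infty$ and $D>1$. Then*
$$\frac{r-1}{r+1}\cdot\frac1{2\operatorname{arcosh}D}\le\liminf_{\Lambda\to\infty}\frac{k(\Lambda,D)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{k(\Lambda,D)}{\log\Lambda}\le\frac r{2\operatorname{arcosh}D}.$$

Since $\operatorname{arcosh}(1+\varepsilon)\sim\sqrt{2\varepsilon}$, this gives the rate in Table 1. On a necklace, the distance is governed by the path of the bead that best balances probability against cost. The length of the necklace sets this balance, and so it can single out any one of the paths (Appendix C).

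### 3.4. Exp-Norm Distance

**Theorem 3.4.** *Let $1<r<\infty$ and $\mu=0$. There is a constant $C$, depending only on $r$, with the following properties.*

1. *If $\Lambda>1$ and $L=\log(1/\varepsilon)\ge C$, then*
$$\frac r{\pi^2}(L-8\log L)\log\Lambda-CL^2\le k(\Lambda,1+\varepsilon)\le\frac r{\pi^2}(L+C)\log\Lambda+CL^2.$$
2. *If $D\ge2C$, then*
$$\frac{r-1}{(r+1)\log(CD)}\le\liminf_{\Lambda\to\infty}\frac{k(\Lambda,D)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{k(\Lambda,D)}{\log\Lambda}\le\frac{r-1}{r\log(D/C)}.$$

The first lower bound uses both parts of the context. We choose $n$ so that $X$ rarely reaches the scale of leaf $j$, and mostly does so through a single leaf visit. Varying $c_*$ then reveals the function $y\mapsto\mathbb E(X+y)^\alpha$. We recover $q_j$ from this function by an inversion formula. If the values $c_i^r$ have ratio $e^h$, the inversion amplifies errors by $e^{\pi^2/h}$, up to powers of $h$. The trapezoidal rule with step $h$ has the reciprocal error, so the two bounds meet (Appendix D).

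Since the three lower bounds grow with Λ for every fixed $D$, we obtain the following.

**Corollary 3.5.** *For $1<r\le\infty$ and $0\le\mu<\infty$, no continuous scheme of finite dimension has bounded distortion on all undirected instances.*

## 4. Can a Discontinuous Semiring Do Better?

Some useful semirings are discontinuous, for example those that compare tuples lexicographically. They are nevertheless given by finite formulas.

Call a scheme *definable* if $S\subseteq\mathbb R^k$ and $S,\oplus,\otimes,w$ are first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This permits arithmetic, powers, logarithms, minima and case distinctions. The map $g$ remains arbitrary, and any notion of limit may be used in Definition 2.2.

**Theorem 4.1.** *For $1<r\le\infty$ and $0\le\mu<\infty$, no definable scheme has bounded distortion on all undirected instances. For $r=\infty$, a definable scheme with $S\subseteq\mathbb R^k$ has distortion at least $\Lambda^{1/(k+1)}$ on undirected instances of range at most Λ.*

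The reason is that a definable map is continuous wherever its arguments have sufficiently different orders of magnitude. Hard beads can be placed entirely inside that region (Appendix E).

## 5. Conclusion

The lack of distributivity in the four new log-norm distances cannot be repaired by a finite-dimensional continuous or definable scheme, even at the expense of a constant factor. On bounded ranges, products of log-semirings are optimal among continuous schemes to the precision shown in Table 1.

The leading constants in Theorem 3.3 and in part 2 of Theorem 3.4 remain open. Our bounds concern the dimension of a semiring. They are not running time bounds for algorithms that adapt to the whole graph.

## A. Brooms and Necklaces

### A.1. Proof of Lemma 3.1

We use Lebesgue's covering theorem (Hurewicz & Wallman, 1941): if finitely many relatively open sets cover an $m$-dimensional box and none meets two opposite faces, then some point lies in $m+1$ of them.

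Let $A_j,B_j\subseteq S$ be the images of the two faces in direction $j$. They are compact. Suppose that $A_j\cap B_j=\emptyset$ for every $j$. Then the open sets $S\setminus(E_1\cup\dots\cup E_m)$, with $E_j\in\{A_j,B_j\}$, cover $S$. Refine this cover so that no point lies in more than $m$ sets, and pull it back to the box. This contradicts Lebesgue's theorem. Hence $a(q(u))=a(q(v))$ for some $u,v$ on opposite faces.

Now fix a context. A hitting path in a broom visits leaves through pairs of consecutive edges. In a necklace, it consists of pairs of edges through middle nodes. Group together the paths that differ only in the indices $i$ of these pairs. By distributivity, the sum over a group is a product of factors $a(q)$ and of labels that do not depend on $q$. All paths in a group have the same length. Therefore all partial sums in Definition 2.2 agree for $u$ and $v$, and so do the outputs. ∎

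### A.2. Walks on Brooms

Let $T'$ be the number of round trips from $s$ to its hub before the walk hits $t$. It is geometric on $\{0,1,\dots\}$ with mean $n$. Each round trip contains an independent geometric number of leaf visits, with mean 1 and variance 2. Let $T$ be the total number of leaf visits. Since $\mathbb ET'^2=2n^2+n$ and $n\ge1$,
$$\mathbb ET=\mathbb ET'=n,\qquad\max\{\mathbb ET(T-1),\ \mathbb ETT',\ \mathbb ET'(T'-1)\}\le4n^2.\tag{2}$$

Given $T$ and $T'$, the visited leaves $J_1,\dots,J_T$ are independent with law $q$. One round trip avoids a set of leaves of total mass $Q$ with probability $1/(1+Q)$. Summing over $T'$ gives
$$\Pr(\text{the set is visited})=\frac{nQ}{1+Q+nQ}.\tag{3}$$

For $r<\infty$ put $x_i=2c_i^r$. Then
$$X=c_*^r+2T'+x_{J_1}+\dots+x_{J_T}.\tag{4}$$
A walk from any other node first reaches the terminal on its own side. Hence the broom has range at most Λ whenever
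$$c_*^r+(n+1)\Big(2+\sum_iq_ix_i\Big)+\max_ix_i\le\Lambda^r.\tag{5}$$

### A.3. Walks on Necklaces

Let $1<r<\infty$ and $\mu>0$. Put $b_i=2^\alpha c_i$ and $\ell_i=-\frac1\mu\log q_i$.

Observed on the nodes of the original cycle, the walk stays put with probability $1/2$ and moves in each direction with probability $1/4$. Each such step independently uses a path $J$ with law $q$, and adds $b_J^r$ to $X$. From distance $i$, the expected number of steps to the target is $2i(2n-i)\le2n^2$. Hence the range is at most Λ whenever
$$3n^2\max_ib_i^r\le\Lambda^r.\tag{6}$$

**Lemma A.1.** *Let $M_n=\min_{0\le i\le m}(\ell_i+n^{\alpha-1}b_i)$. Then*
$$M_n-\frac{\log(m+1)}\mu\le\frac{\Phi_\mu(N)}n\le M_n+\frac{\log4}\mu.$$

*Proof.* With probability $(q_i/4)^n$ the walk makes $n$ clockwise steps, all through path $i$. In that case $N=n^\alpha b_i$, which gives the upper bound.

The walk always makes at least $n$ steps. By the power mean inequality, $N\ge n^{\alpha-1}(b_{J_1}+\dots+b_{J_n})$. Therefore
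$$\mathbb Ee^{-\mu N}\le\Big(\sum_iq_ie^{-\mu n^{\alpha-1}b_i}\Big)^n\le\big((m+1)e^{-\mu M_n}\big)^n.\qquad∎$$

## B. Proof of Theorem 3.2

Put $m=k+1$ and $D_0=\Lambda^{1/m}$.

**Lower bound.** Use brooms with $c_i=D_0^i$ and $c_*=1$. They have range at most Λ and $2k+8$ nodes. Let $K>m$, and choose any numbers with $A_1\ge K$ and $A_{i+1}\ge K^2A_i$. Set
$$q_i(u)=1/u_i,\qquad u_i\in[A_i,K^2A_i].$$
Take a collision $(j,u,v)$ and put $n=KA_j$.

At $u$ we have $nq_j=K$, so (3) gives $\Pr(N<c_j)\le2/K$. At $v$ we have $n\sum_{i\ge j}q_i\le m/K$, so $\Pr(N>c_{j-1})\le m/K$. Since $N\in[1,\Lambda]$, the two distances satisfy
$$d_u\ge2c_j-o(1),\qquad d_v\le2c_{j-1}+o(1)\qquad(K\to\infty),$$
uniformly in $j$. A scheme with distortion $D$ has $d_u\le\hat d\le Dd_v$. Thus $D\ge D_0$.

**Upper bound.** Use the labels $w(p,c)_j=p\,\mathbf 1[c\le D_0^j]$ for $j=1,\dots,k$. The APP returns the probabilities $\Pr(N\le D_0^j)$. These determine the law of $N'$, the least element of $\{D_0,\dots,D_0^m\}$ that is at least $N$. Let $g$ return $\Phi_\mu(N')$. Since $N\le N'\le D_0N$, (1) shows that the distortion is at most $D_0$. ∎

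## C. Proof of Theorem 3.3

### C.1. Lower Bound

Fix $\eta>0$ with $\cosh\eta>D$, and let $m$ be large. For $1\le i\le m$ put
$$A_i=me^{(m-i)\eta},\qquad b_i=m^2e^{(m+i)\eta},\qquad b_0=2b_m\cosh\eta.$$
Use necklaces with $q_i=e^{-\mu\ell_i}$, where the coordinates $\ell_i$ range over $[A_i,2A_i\cosh\eta]$. These are valid beads, because $\sum_{i\ge1}q_i\le me^{-\mu m}<1$.

Suppose that the scheme has dimension less than $m$, and take a collision $(j,u,v)$. Put $n=\lfloor(b_j/A_j)^{1/(1-\alpha)}\rfloor\ge m$. Then
$$A_j\le n^{\alpha-1}b_j\le(1+o(1))A_j$$
as $m\to\infty$, uniformly in $j$.

At $u$, the term $i=j$ gives $M_n\le(2+o(1))A_j$. At $v$, the terms $i=j$ and $i=0$ are at least $2A_j\cosh\eta$ by construction. Every other term is at least
$$A_j\big(e^{-(i-j)\eta}+e^{(i-j)\eta}\big)\ge2A_j\cosh\eta.$$
Since $A_j\ge m$, Lemma A.1 gives $d_v/d_u\ge\cosh\eta-o(1)>D$.

By (6), all these necklaces have range at most $\Lambda_m$, where
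$$\log\Lambda_m=2m\eta\Big(1+\frac{2\alpha}{1-\alpha}\Big)+O(\log m)=2m\eta\,\frac{r+1}{r-1}+O(\log m).$$
Thus $k(\Lambda,D)\ge m$ for $\Lambda\ge\Lambda_m$. Let $m\to\infty$ and then $\eta\downarrow\operatorname{arcosh}D$. ∎

### C.2. Upper Bound

A coordinate with label $pe^{-\lambda c^r}$ computes $\mathbb Ee^{-\lambda X}$. Hence $k$ coordinates compute $\mathbb EK(X)$ for any sum $K$ of $k$ such exponentials. Fix $\eta>0$ and $D'$ with $\cosh\eta<D'<D$. Define $\delta\in(0,1)$ by $(1-\delta)^2=e^{-\mu(D'-1)}$.

*Large arguments.* Let $x_j=e^{2\eta j}$ for $0\le j\le J$, where $J$ is least with $x_J\ge(2\Lambda)^r$. Let $L_j$ be the tangent to $x^\alpha$ at $x_j$. With $\tau=\log(x/x_j)$,
$$1\le L_j(x)/x^\alpha=(1-\alpha)e^{-\alpha\tau}+\alpha e^{(1-\alpha)\tau}\le\cosh\tau.$$
The last step uses $e^{b\tau}\le\cosh\tau+b\sinh\tau$ for $|b|\le1$. Put
$$K_1(x)=\delta\sum_{j=0}^J2^{-j-1}e^{-\mu L_j(x)}\le\delta e^{-\mu x^\alpha}.$$
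For $x\in[1,x_J]$, some $j\le1+\frac{\log x}{2\eta}$ has $|\tau|\le\eta$. Its weight $\delta2^{-j-1}$ is only polynomially small in $x$. So there is an $x_*$, independent of Λ, such that $K_1(x)\ge e^{-\mu D'x^\alpha}$ on $[x_*,x_J]$.

*Small arguments.* We have $e^{-\mu x^\alpha}=\int e^{-\lambda x}\sigma(d\lambda)$ for a probability measure σ on $(0,\infty)$ (Feller, 1971, Section XIII.6). Discard the very large λ and round the others up to a fine grid. This gives a finite exponential sum $K_0$, independent of Λ, with $0\le K_0(x)\le e^{-\mu x^\alpha}$ for all $x\ge1$ and $K_0(x)\ge(1-\delta)e^{-\mu x^\alpha}$ on $[1,x_*]$.

*Combination.* The positive sum $K=(1-\delta)K_0+K_1$ is at most $e^{-\mu x^\alpha}$ on $[1,\infty)$ and at least $e^{-\mu D'x^\alpha}$ on $[1,(2\Lambda)^r]$. Write $\varphi=\Phi_\mu(N)$, which lies in $[1,\Lambda]$. By (1), for large Λ,
$$e^{-\mu\varphi}\ge\mathbb EK(X)\ge\mathbb Ee^{-\mu D'N}-e^{-2\mu D'\Lambda}\ge e^{-\mu D'\varphi}(1-e^{-\mu\Lambda})\ge e^{-\mu D\varphi}.$$
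So the output $-\frac1\mu\log\mathbb EK(X)$ has distortion $D$. It uses $\frac r{2\eta}\log\Lambda+O(1)$ coordinates. Let $\eta\uparrow\operatorname{arcosh}D$. ∎

## D. Proof of Theorem 3.4

In this appendix, $C$ denotes constants that depend only on $r$. We fix $\beta=2/(r+1)$, so that $\alpha<\beta<1$.

### D.1. An Inversion Formula

For $0<h\le1$ define $F(0)=0$ and
$$F(e^\tau)=e^{-\tau^2/2}\,\frac{\sin(\pi\tau/h)}{\pi\tau/h}=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{\mathrm i\omega\tau-\tau^2/2}\,d\omega.$$
Then $F(1)=1$ and $F(e^{lh})=0$ for all integers $l\ne0$. Because of the Gaussian factor, $F$ is smooth on $[0,\infty)$, and $F,F',F''$ are bounded by $Ch^{-2}$.

**Lemma D.1.** *There is a function κ with $|\kappa(y)|\le Ch^{-2}e^{\pi^2/h}\min(y^2,y^{-2})$ such that*
$$F(z)=\int_0^\infty\big((z+y)^\alpha-y^\alpha\big)\kappa(y)\frac{dy}y\qquad\text{for all }z\ge0.$$

*Proof.* The identity is trivial at $z=0$, so let $z>0$. Define the entire function
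$$W(\zeta)=\frac h{(2\pi)^{3/2}}\int_{-\pi/h}^{\pi/h}e^{(\zeta-\mathrm i\omega)^2/2}\,d\omega,$$
and write $\zeta=b+\mathrm i\theta$. The Gaussian integral gives $F(z)=\int_{\mathbb R}W(\zeta)z^\zeta\,d\theta$ for every real $b$.

For $\alpha<b<1$, write $(z+y)^\alpha-y^\alpha=\alpha\int_0^z(z'+y)^{\alpha-1}dz'$ and apply the beta integral in $y$. This yields the absolutely convergent formula
$$\int_0^\infty\big((z+y)^\alpha-y^\alpha\big)y^{\zeta-\alpha}\frac{dy}y=z^\zeta\,\frac{\Gamma(\zeta-\alpha)\Gamma(-\zeta)}{\Gamma(-\alpha)}.$$
Accordingly, set
$$\kappa(y)=\Gamma(-\alpha)\int_{\mathbb R}\frac{W(\zeta)\,y^{\zeta-\alpha}}{\Gamma(\zeta-\alpha)\Gamma(-\zeta)}\,d\theta.$$

For $|b|\le3$, Stirling's formula bounds the reciprocal of the denominator by $C(1+|\theta|)^2e^{\pi|\theta|}$, while $W$ has Gaussian decay in θ. Fubini's theorem therefore gives the claimed identity. The integrand is entire in ζ, so the line of integration may be moved to any $|b|\le3$. There,
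$$|\kappa(y)|\le Cy^{b-\alpha}\sup_{|\omega|\le\pi/h}\int_{\mathbb R}e^{-(\theta-\omega)^2/2}(1+|\theta|)^2e^{\pi|\theta|}\,d\theta\le Cy^{b-\alpha}h^{-2}e^{\pi^2/h}.$$
Take $b=\alpha\pm2$. ∎

### D.2. Lower Bound for Small Error

Define $h$ by $\varepsilon=h^8e^{-\pi^2/h}$. We may assume that $h$ is small in terms of $r$ alone. Let $M=\lceil\pi^2/h^2\rceil$ and $Y=e^{Mh}\ge e^{\pi^2/h}$. Use brooms with $x_0=2$ and
$$x_i=2Ye^{ih},\qquad q_i(u)=h\,u_i\,x_i^{-\beta},\qquad u_i\in[1,2]\quad(1\le i\le m).$$
These are valid beads, since $\sum_{i\ge1}q_i\le2Y^{-\beta}/\beta<1$. For an index $j$ we use the contexts
$$n=h^4x_j^\beta,\qquad c_*^r=yx_j,\qquad y\in[1/Y,Y].$$
Both $n$ and $c_*$ are at least 1. We have $n\le x_m^\beta$ and $\sum_iq_ix_i\le Cx_m^{1-\beta}$, so the left side of (5) is at most $CYx_m$. All these brooms therefore have range at most Λ provided that
$$mh\le r\log\Lambda-C/h.\tag{7}$$
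Assume (7), and suppose that a continuous scheme of dimension less than $m$ has distortion $1+\varepsilon$. Take a collision $(j,u,v)$.

**Step 1: the function $F$ distinguishes $u$ from $v$.** By (4), $X=x_j(Z+y)$, where $Z$ is a sum of $T+T'$ positive summands $Z_a$. The law of $Z$ does not depend on $y$. Let ν be the expected counting measure of the summands. At the point $u$ it has

- mass $h^5u_i\,z_i^{-\beta}$ at $z_i=e^{(i-j)h}$, for $1\le i\le m$;
- mass at most $2n\le4h^4z_0^{-\beta}$ at $z_0=e^{-(M+j)h}$.

The zeros of $F$ and two geometric series give
$$\int F\,d\nu=h^5u_j,\qquad\int\min(z,z^\alpha)\,d\nu\le Ch^4.\tag{8}$$
Since $Z^\alpha\le1+\sum_a\min(Z_a,Z_a^\alpha)$, we also get $\mathbb EZ^\alpha\le2$.

The bounds on $F,F',F''$ and the equality $F(0)=0$ imply
$$|F(z+z')-F(z)-F(z')|\le Ch^{-2}\min(1,z)\min(1,z').$$
Add the summands one at a time and use the subadditivity of $\min(1,\cdot)$. This gives
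$$\Big|F(Z)-\sum_aF(Z_a)\Big|\le Ch^{-2}\sum_{a\ne a'}\min(1,Z_a)\min(1,Z_{a'}).$$
By (2), the last sum has expectation at most $4\big(\int\min(1,z)\,d\nu\big)^2$. By (8), this is at most $Ch^8$. Hence $|\mathbb E_uF(Z)-h^5u_j|\le Ch^6$. The same estimates hold at $v$, and $v_j-u_j=1$. Therefore
$$\mathbb E_vF(Z)-\mathbb E_uF(Z)\ge h^5/2.\tag{9}$$

**Step 2: the collision makes this difference smaller.** Put
$$\Delta(y)=\mathbb E_v(Z+y)^\alpha-\mathbb E_u(Z+y)^\alpha.$$
Since $0\le(Z+y)^\alpha-y^\alpha\le Z^\alpha$, we have $|\Delta(y)|\le2$ for all $y>0$. For $y\in[1/Y,Y]$, the scheme gives the same output at $u$ and $v$. The two distances are then within a factor $1+\varepsilon$, so $|\Delta(y)|\le\varepsilon(2+y^\alpha)$.

Lemma D.1 and Fubini's theorem now give
$$\mathbb E_vF(Z)-\mathbb E_uF(Z)=\int_0^\infty\Delta(y)\kappa(y)\frac{dy}y\le Ch^{-2}e^{\pi^2/h}(\varepsilon+Y^{-2})\le Ch^6.$$
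This contradicts (9) for small $h$.

Thus $k(\Lambda,1+\varepsilon)\ge m$ for every positive integer $m$ satisfying (7), and so
$$k(\Lambda,1+\varepsilon)\ge r\log\Lambda/h-C/h^2.$$
Finally, $\pi^2/h=L-8\log(1/h)$ and $1/h\le L$, which gives the stated bound. ∎

### D.3. Lower Bound for Large Distortion

Put $\gamma=\frac{r-1}{r(r+1)}$, so that $\gamma=\alpha(1-\beta)=\beta-\alpha$. For $h$ large in terms of $r$, use brooms with $x_0=2$ and
$$x_i=2e^{ih},\qquad q_i(u)=u_ix_i^{-\beta},\qquad u_i\in[e^{-h},1].$$
Given a collision, take $n=x_j^\beta$ and $c_*=1$. The left side of (5) is at most $Ce^{mh}$.

At $v$ we have $nq_j=1$. By (3), leaf $j$ is visited with probability at least $1/3$, so $\mathbb E_v(X/x_j)^\alpha\ge1/3$.

At $u$, separate the visits to leaves $i\ge j$ from the rest of (4). Subadditivity and concavity of $x^\alpha$ give
$$\mathbb E_u(X/x_j)^\alpha\le\Big(\frac{1+2n+n\sum_{i<j}q_ix_i}{x_j}\Big)^\alpha+nq_j+\sum_{i>j}nq_i\Big(\frac{x_i}{x_j}\Big)^\alpha.\tag{10}$$
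The three terms are at most $Ce^{-\alpha(1-\beta)h}$, $e^{-h}$ and $Ce^{-(\beta-\alpha)h}$. Hence $d_v/d_u\ge e^{\gamma h}/C$.

This ratio exceeds $D$ if $h=\gamma^{-1}\log(C'D)$ with $C'$ large in terms of $r$. Thus $k(\Lambda,D)\ge r\log\Lambda/h-C$, as required. ∎

### D.4. Upper Bounds

Let $\lambda_j=e^{jh}$ and $\chi(\tau)=e^{-\alpha\tau}(1-e^{-e^\tau})$. Define
$$f(x)=h\sum_{j\in\mathbb Z}\lambda_j^{-\alpha}(1-e^{-\lambda_jx})=x^\alpha\,h\sum_{j\in\mathbb Z}\chi(jh+\log x).$$
The expectation of each term at $x=X$ is computed by one coordinate, with label $pe^{-\lambda_jc^r}$.

*Truncation.* Each step adds at most $\Lambda^r$ to $X$, and the expected remainder after any step is at most $\Lambda^r$. Expanding the square and using the Markov property gives $\mathbb EX^2\le3\Lambda^r\,\mathbb EX$. Hölder's inequality, $(\mathbb EX)^{2-\alpha}\le\mathbb EX^\alpha\,(\mathbb EX^2)^{1-\alpha}$, then yields
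$$\mathbb EX\le(3\Lambda^r)^{1-\alpha}\,\mathbb EX^\alpha.$$

For $R\ge1$, keep only the terms with $(R\Lambda^r)^{-1}\le\lambda_j\le R$. There are at most
$$(r\log\Lambda+2\log R)/h+1\tag{11}$$
of them. Bound $1-e^{-\lambda X}$ by 1 for the large rates and by $\lambda X$ for the small ones. Since $X\ge1$, the omitted terms have total expectation at most
$$C(1+h)(R^{-\alpha}+R^{\alpha-1})\,\mathbb EX^\alpha.\tag{12}$$

*Small error.* The Fourier transform of χ is $-\Gamma(-\alpha-\mathrm i\omega)$, whose modulus is at most $Ce^{-\pi|\omega|/2}$. For $h\le1$, Poisson summation gives
$$|f(x)/x^\alpha+\Gamma(-\alpha)|\le Ce^{-\pi^2/h}.$$
Take $\pi^2/h=L+C$ and $R=e^{CL}$. After division by $-\Gamma(-\alpha)>0$, the truncated sum estimates $\mathbb EX^\alpha$ with relative error at most $\varepsilon/4$. Rescaling gives distortion $1+\varepsilon$, and (11) is the bound in part 1.

*Large distortion.* The value $\chi(\tau)$ lies between $\frac12$ and 1 times $\min(e^{(1-\alpha)\tau},e^{-\alpha\tau})$. Some point $jh+\log x$ lies in $[-\alpha h,(1-\alpha)h]$. Hence, for $h\ge1$,
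$$\tfrac12e^{-\alpha(1-\alpha)h}\le\frac{f(x)}{hx^\alpha}\le C.$$
Choose $R$, independently of Λ, so that (12) is at most $\frac h4e^{-\alpha(1-\alpha)h}\,\mathbb EX^\alpha$. After rescaling, the distortion is at most $Ce^{\alpha(1-\alpha)h}$. Setting this equal to $D$ and using (11) proves the upper bound in part 2. ∎

## E. Proof of Theorem 4.1

The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). By the cell decomposition theorem (van den Dries, 1998, Chapter 3), a definable map on $\mathbb R^l$ is continuous on each cell of some finite decomposition. The topmost cell has the form
$$\{y:\ y_1>f_1,\ y_2>f_2(y_1),\ \dots,\ y_l>f_l(y_1,\dots,y_{l-1})\},$$
where each $f_i$ is continuous or identically $-\infty$.

Continuous functions are bounded on compact boxes. We may therefore choose compact intervals or single points for $y_1,y_2,\dots$ in turn, so that their product lies in this cell. Each choice only has to exceed a bound that depends on the earlier choices.

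We apply this to the bead value, viewed as a function of the variables listed below and extended by a constant where they do not describe a bead. Put $m=k+1$. In each case exactly $m$ variables range over intervals, so Lemma 3.1 provides a collision $(j,u,v)$.

**Exp-max and log-max.** The variables are $u_1,\dots,u_m$ from Appendix B. That proof allows each $A_i$ to be arbitrarily large given the earlier ones. It therefore applies unchanged and gives distortion at least $\Lambda^{1/(k+1)}$.

**Log-norm.** Use necklaces, with the variables in the order $\ell_m,\dots,\ell_1,b_1,\dots,b_m,b_0$. Fix $K>1$. Choose intervals $\ell_i\in[A_i,KA_i]$ and points $b_i$ such that
$$A_m\ge1+\tfrac1\mu\log(4m+4),\quad A_{i-1}\ge KA_i,\quad b_1\ge2A_1,\quad b_{i+1}\ge Kb_i,\quad b_0\ge Kb_m.$$
Take $n=\lfloor(b_j/A_j)^{1/(1-\alpha)}\rfloor\ge2$, so that $A_j\le n^{\alpha-1}b_j\le2A_j$. Then $M_n\le3A_j$ at $u$ and $M_n\ge KA_j$ at $v$. Lemma A.1 gives $d_v/d_u\ge(K-1)/4$, and $K$ is arbitrary.

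**Exp-norm.** Use brooms with $x_0=2$ and $q_i=x_i^{-\beta-1/u_i}$, where $\beta=2/(r+1)$. Order the variables as $u_1,x_1,\dots,u_m,x_m$. Choose intervals $u_i\in[A_i,2A_i]$ with $\beta_i:=\beta+1/(2A_i)<1$. Choose increasing points $x_i$, large enough that $\sum_{i\ge1}q_i<1$.

Take $n=x_j^{\beta_j}$ and $c_*=1$. At $v$ we have $nq_j=1$, so $\mathbb E_v(X/x_j)^\alpha\ge1/3$ by (3). At $u$, inequality (10) gives
$$\mathbb E_u(X/x_j)^\alpha\le\big((3+x_{j-1})\,x_j^{\beta_j-1}\big)^\alpha+x_j^{-1/(2A_j)}+\sum_{i>j}x_{i-1}\,x_i^{\alpha-\beta}.$$
In each term, the quantity chosen last has a negative exponent. Choosing the $x_i$ successively large enough makes the right side as small as we wish, for all $j$ at once. Hence the distortion is unbounded. ∎
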